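# The Exact Weak Convergence Condition for Relaxed Proximal Iterations of Monotone Equilibrium Problems, Away from Reflections with Unbounded Steps

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the iteration $x_n=(1-\rho_n)x_{n-1}+\rho_nJ_{r_n}x_{n-1}$, where $r_n>0$, $\rho_n\in[0,2]$, and $J_r$ is the resolvent of a solvable monotone generalized mixed equilibrium problem in a Hilbert space, under the usual convexity and continuity assumptions. Suppose that no subsequence satisfies both $r_n\to\infty$ and $\rho_n\to2$. We prove that the iterates converge weakly to a solution, for all such problems and all starting points, if and only if $\sum\rho_n(2-\rho_n)\min\{1,r_n\}^2=\infty$. This contains the weak convergence theorems of Junlouchai–Plubtieng, Brézis–Lions and Eckstein–Bertsekas. The restriction on the parameters is sharp: every subset of $(0,\infty)\times(0,2)$ that accumulates at $(\infty,2)$ carries a counterexample in $\ell^2$. For bounded steps we also bound the residual of the last iterate, optimally up to an absolute constant. The convergence and rate theorems hold for every maximal monotone operator with a zero.

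**Keywords :** generalized mixed equilibrium problem; relaxed proximal point algorithm; maximal monotone operator; weak convergence.

**2020 Mathematics Subject Classification :** 47H05; 47H09; 47J25; 90C33.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $K\subset H$ is nonempty, closed and convex. Following Blum and Oettli [1], the equilibrium problem for $F:K\times K\to\mathbb R$ asks for $x\in K$ with

$$F(x,y)\ge0\quad\text{for all } y\in K. \tag{1.1}$$

Extending a model of Wang, Marino and Wang [2], Junlouchai and Plubtieng [3] treated the generalized mixed problem

$$F(x,y)=g(x,y)+h(x,y)+\langle Tx,\eta(y,x)\rangle+\langle Ax,y-x\rangle, \tag{1.2}$$

in which $T$ is a relaxed monotone mapping. Their hypotheses make $F$ monotone. Their main convergence result [3, Theorem 4.3] states that, for bounded $K$, the resolvent iteration $x_n=J_{r_n}x_{n-1}$ converges weakly to a solution if $\sum r_n^2=\infty$. This condition was used for a single bifunction by Combettes and Hirstoaga [4], and it goes back to Brézis and Lions [5].

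We consider the more general iteration

$$x_0\in H,\qquad x_n=(1-\rho_n)x_{n-1}+\rho_nJ_{r_n}x_{n-1},\qquad r_n>0,\quad\rho_n\in[0,2]. \tag{1.3}$$

When a solution exists, weak convergence is classical in three cases:

- (a) $\rho_n\equiv1$ and $\sum r_n^2=\infty$ (Brézis and Lions [5]);
- (b) $r_n$ is constant and $\sum\rho_n(2-\rho_n)=\infty$ (the Krasnosel'skiĭ–Mann theorem; see Reich [6]);
- (c) $\inf r_n>0$ and $0<\inf\rho_n\le\sup\rho_n<2$ (Eckstein and Bertsekas [7]).

They appear as separate alternatives in the survey of Combettes [8, Section 5]. Other sufficient conditions are given in [9, 10]. Residual rates are known in case (a) [5] and in case (b) [11], and Gu and Yang [12] found the exact rate for $\rho_n\equiv1$ and constant $r_n$. In a different direction, Brito, Lara and Yuan [13] recently weakened monotonicity for the unrelaxed iteration.

In this paper, we replace (a)–(c) by the single condition

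$$\sum_{n=1}^\infty\rho_n(2-\rho_n)\min\{1,r_n\}^2=\infty. \tag{1.4}$$

The only other restriction on the parameters is

$$\text{there is no subsequence along which both } r_n\to\infty \text{ and } \rho_n\to2. \tag{1.5}$$

Condition (1.5) holds if $\sup r_n<\infty$ or $\sup\rho_n<2$, and hence in each of (a)–(c). For solvable problems satisfying (F1)–(F4) of Section 3, we prove the following.

1. Under (1.5), condition (1.4) implies weak convergence to a solution, even with summable errors (Theorem 4.4). If (1.4) fails, convergence to a solution can fail in $\mathbb R^2$ (Proposition 5.1).
2. If $r_k\le s$ for $k\le n$, then the worst-case value of $\|x_n-J_sx_n\|^2$, for unit initial distance to the solution set, lies between $1/(4+4\sigma_n)$ and $9/(9+\sigma_n)$. Here $\sigma_n=\sum_{k\le n}\rho_k(2-\rho_k)(r_k/s)^2$ (Theorem 4.5 and Proposition 5.1).
3. Let $P\subset(0,\infty)\times(0,2)$. Condition (1.4) suffices for all parameter sequences in $P$ exactly when $P$ does not accumulate at $(\infty,2)$ (Corollary 5.3).

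No control on the variation of either sequence is needed. For example, $r_n=(2+(-1)^n)n^{-1/4}$ with $\rho_n=2-n^{-1/2}$ is allowed. To our knowledge, the sufficiency in item 1, the upper bound in item 2, and item 3 are new.

The proofs of (a) and (b) use the fact that $\|x_{n-1}-J_{r_n}x_{n-1}\|/r_n$ is nonincreasing. For (1.3) this quantity can be unbounded, even when $K=\{0\}$. Our substitute is Theorem 4.3: an arbitrarily long product of steps with $|\rho_k-1|r_k\le s$ multiplies $\|x-J_sx\|$ by at most $3$.

## 2 Preliminaries

Let $M:H\to2^H$ be maximal monotone, and let $Z=M^{-1}(0)$, a closed convex set. For $r>0$ and $\rho\in[0,2]$, put

$$J_r=(I+rM)^{-1},\qquad S_{r,\rho}=(1-\rho)I+\rho J_r,\qquad R_r(x)=\|x-J_rx\|.$$

Thus (1.3) reads $x_n=S_{r_n,\rho_n}x_{n-1}$. The lemmas of this section are standard.

**Lemma 2.1.** *Let $r,s>0$, $\rho\in[0,2]$ and $x\in H$.*

1. *$S_{r,\rho}$ is nonexpansive, and $R_r$ is $1$-Lipschitz.*
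2. *For $p\in Z$, $\|S_{r,\rho}x-p\|^2\le\|x-p\|^2-\rho(2-\rho)R_r(x)^2$. In particular, $R_r(x)\le\|x-p\|$.*
3. *$R_r(x)\ge\min\{1,r/s\}R_s(x)$.*

*Proof.* Part 1 follows from the firm nonexpansiveness of $J_r$ [14, Chapter 23].

Put $a=x-J_rx$ and $b=x-J_sx$. Monotonicity gives $\langle a,x-p\rangle\ge\|a\|^2$, and expanding $\|x-p-\rho a\|^2$ yields part 2.

Monotonicity also gives $\langle a/r-b/s,b-a\rangle\ge0$. By the Cauchy–Schwarz inequality,

$$(\|a\|-\|b\|)(\|a\|/r-\|b\|/s)\le0.$$

So $\|a\|$ lies between $\|b\|$ and $(r/s)\|b\|$, which proves part 3. □

**Lemma 2.2.** [14, Chapters 4 and 5] *Suppose that $Z\ne\emptyset$, that $\|x_n-p\|$ is nonincreasing for every $p\in Z$, and that $R_s(x_n)\to0$ for some $s>0$. Then $(x_n)$ converges weakly to a point of $Z$.*

**Lemma 2.3.** [14, Chapters 20, 21 and 25]

1. *A monotone operator $B$ is maximal if and only if $I+B$ is surjective. Every monotone operator has a maximal monotone extension.*
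2. *The graph of a maximal monotone operator is sequentially closed in the strong $\times$ weak topology. If its domain is bounded, the operator is surjective.*
3. *If $B$ is maximal monotone, $C$ is closed and convex, and $\operatorname{dom}B\cap\operatorname{int}C\ne\emptyset$, then $B+N_C$ is maximal monotone. Here $N_C$ is the normal cone operator.*

**Lemma 2.4.** [15] *Let $G(y)$, $y\in K$, be weakly compact subsets of $H$. If $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iG(y_i)$ for every finite subset $\{y_1,\dots,y_m\}$ of $K$, then $\bigcap_{y\in K}G(y)\ne\emptyset$.*

## 3 Existence

In this section we check that the resolvent of (1.1) exists on all of $H$, without assuming that $K$ is bounded. For $x,y\in K$, write $x_t=x+t(y-x)$. We assume the following for all $x,y\in K$:

- (F1) $F(x,x)=0$;
- (F2) $F(x,y)+F(y,x)\le0$;
- (F3) $F(x,\cdot)$ is convex and lower semicontinuous;
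- (F4) $\limsup_{t\downarrow0}\big(-F(x_t,x)/t\big)\le F(x,y)$.

The next lemma shows that this covers the setting of [3]. Each of its hypotheses is assumed in [3, Theorem 4.3] or in the results [3, Theorem 3.3 and Lemma 4.2] on which that theorem rests.

**Lemma 3.1.** *Let $g,h:K\times K\to\mathbb R$, $T,A:K\to H$ and $\eta:K\times K\to H$ satisfy the following for all $x,y\in K$.*

1. *Each $f\in\{g,h\}$ satisfies (F1)–(F3) and $\limsup_{t\downarrow0}f(x_t,y)\le f(x,y)$.*
2. *$\eta(x,y)=-\eta(y,x)$, and $\langle Ty,\eta(\cdot,x)\rangle$ is convex and lower semicontinuous.*
3. *The functions $t\mapsto\langle Tx_t,\eta(y,x)\rangle$ and $t\mapsto\langle Ax_t,y-x\rangle$ are continuous at $0^+$.*
4. *$\langle Tx-Ty,\eta(x,y)\rangle+\langle Ax-Ay,x-y\rangle\ge0$.*

*Then the bifunction (1.2) satisfies (F1)–(F4).*

*Proof.* Conditions (F1)–(F3) are immediate, and it suffices to check (F4) for each summand. For $f\in\{g,h\}$, convexity gives $0\le(1-t)f(x_t,x)+tf(x_t,y)$. Hence $-f(x_t,x)/t\le f(x_t,y)/(1-t)$. For the other two summands,

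$$-\langle Tx_t,\eta(x,x_t)\rangle=\langle Tx_t,\eta(x_t,x)\rangle\le t\langle Tx_t,\eta(y,x)\rangle$$

and $-\langle Ax_t,x-x_t\rangle=t\langle Ax_t,y-x\rangle$. Now divide these two relations by $t$, and let $t\downarrow0$ throughout. □

The following theorem is essentially known [1, 4, 16]. We include the usual KKM argument because our continuity assumption is (F4).

**Theorem 3.2.** *Let $F$ satisfy (F1)–(F4). Put $M_Fx=\emptyset$ for $x\notin K$, and for $x\in K$ put*

$$M_Fx=\{v\in H: F(x,y)\ge\langle v,y-x\rangle\text{ for all }y\in K\}.$$

*Then $M_F$ is maximal monotone, and its zeros are the solutions of (1.1). For $z\in H$ and $r>0$, its resolvent $J_rz$ is the unique $x\in K$ such that*

$$F(x,y)+\tfrac1r\langle x-z,y-x\rangle\ge0\quad\text{for all }y\in K. \tag{3.1}$$

*Proof.* By (F2), $M_F$ is monotone. The description of its zeros is immediate, and (3.1) is equivalent to $z\in x+rM_Fx$. By Lemma 2.3(1), it remains to show that (3.1) is solvable.

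Put $\varphi=\|\cdot-z\|^2/(2r)$ and $\widetilde F(x,y)=F(x,y)+\varphi(y)-\varphi(x)$. Then $\widetilde F$ satisfies (F1)–(F3). The set $G(y)=\{x\in K:\widetilde F(y,x)\le0\}$ is closed and convex. It is also bounded, because $F(y,\cdot)$ has a continuous affine minorant. Hence it is weakly compact.

Suppose that a convex combination $x=\sum t_iy_i$ lies in none of the sets $G(y_i)$. Then $\widetilde F(x,y_i)<0$ for all $i$, so $\widetilde F(x,x)<0$, a contradiction. Lemma 2.4 therefore gives $x\in\bigcap_yG(y)$.

For $y\in K$ and $t\in(0,1)$, the inclusion $x\in G(x_t)$ means that $0\le-F(x_t,x)+\varphi(x_t)-\varphi(x)$. Dividing by $t$ and using (F4), we obtain (3.1). □

## 4 Weak convergence theorem

In this section $M$ is any maximal monotone operator, for instance $M_F$. We first attach to the iterates a quantity that does not increase, however the parameters vary within a fixed range.

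**Definition 4.1.** *A representation of $x\in H$ is a finite family of pairs $(y_i,v_i)$ with $v_i\in My_i$, together with weights $t_i\ge0$, such that*

$$\sum_it_i=1,\qquad x=\sum_it_i(y_i-v_i).$$

*Its energy is $L=\sum_it_i\langle v_i,y_i-x\rangle$.*

Averaging graph points is familiar from the transportation formula for enlargements of monotone operators [17], which is the source of inequality (4.2) below. The additional point here is the choice of weights in part 2.

**Lemma 4.2.** *Suppose that $x$ has a representation with energy $L$.*

1. *$R_1(x)^2\le L$.*
2. *If $r>0$, $\rho\in[0,2]$ and $|\rho-1|r\le1$, then $S_{r,\rho}x$ has a representation with energy at most $L$.*

*Proof.* Put $b=\sum t_iv_i$, so that $\sum t_i(y_i-x)=b$. Let $r>0$, $y=J_rx$ and $v=(x-y)/r\in My$. Since $y_i-y=(y_i-x)+rv$, monotonicity gives

$$Q_1:=L+(r-1)\langle b,v\rangle-r\|v\|^2=\sum_it_i\langle v_i-v,y_i-y\rangle\ge0. \tag{4.1}$$

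For $r=1$ this is part 1.

Monotonicity also gives

$$L-\|b\|^2=\tfrac12\sum_{i,j}t_it_j\langle v_i-v_j,y_i-y_j\rangle\ge0. \tag{4.2}$$

Adding $\|b-v\|^2$, we obtain

$$Q_2:=L-2\langle b,v\rangle+\|v\|^2\ge0. \tag{4.3}$$

Under the hypotheses of part 2, put

$$q=(\rho-1)r\in[-1,1],\qquad\lambda=\frac{\rho r}{1+r}.$$

Then $1-\lambda=(1-q)/(1+r)$, so $\lambda\in[0,1]$. Since $y-v=x-(1+r)v$, we have

$$x^+:=S_{r,\rho}x=x-\rho rv=(1-\lambda)x+\lambda(y-v).$$

Thus $x^+$ is represented by the old pairs, with weights $(1-\lambda)t_i$, and the pair $(y,v)$, with weight $\lambda$.

Using $y-x^+=qv$ and $(1-\lambda)\rho r=\lambda(1-q)$, we find that the new energy is

$$\begin{aligned}L^+&=(1-\lambda)\big(L+\rho r\langle b,v\rangle\big)+\lambda q\|v\|^2\\&=L-\lambda\big(L-(1-q)\langle b,v\rangle-q\|v\|^2\big).\end{aligned}$$

Comparing the coefficients of $L$, $\langle b,v\rangle$ and $\|v\|^2$ shows that

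$$L-(1-q)\langle b,v\rangle-q\|v\|^2=\frac{1+q}{1+r}\,Q_1+\frac{r-q}{1+r}\,Q_2.$$

Here $1+q\ge0$ and $r-q=(2-\rho)r\ge0$. By (4.1) and (4.3), $L^+\le L$. □

**Theorem 4.3.** *Let $s>0$, and let $S$ be a finite, possibly empty, product of mappings $S_{r_k,\rho_k}$ with $r_k>0$, $\rho_k\in[0,2]$ and $|\rho_k-1|r_k\le s$. Then*

$$R_s(Sx)\le3R_s(x)\quad\text{for all }x\in H.$$

*Proof.* Replacing $M$ by $sM$ and $r_k$ by $r_k/s$, we may assume that $s=1$.

Put $y=J_1x$, $v=x-y\in My$ and $\tilde x=y-v$. The single pair $(y,v)$ represents $\tilde x$ with energy $\|v\|^2=R_1(x)^2$. Applying Lemma 4.2(2) to each factor of $S$, and then Lemma 4.2(1), we get $R_1(S\tilde x)\le R_1(x)$.

Since $\|x-\tilde x\|=2R_1(x)$, Lemma 2.1(1) yields

$$R_1(Sx)\le R_1(S\tilde x)+\|Sx-S\tilde x\|\le3R_1(x).\qquad\square$$

**Theorem 4.4.** *Suppose that $Z\ne\emptyset$, and let $r_n>0$ and $\rho_n\in[0,2]$ satisfy (1.4) and (1.5). Let $x_0\in H$ and*

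$$x_n=(1-\rho_n)x_{n-1}+\rho_nJ_{r_n}x_{n-1}+\xi_n,\qquad\sum_n\|\xi_n\|<\infty.$$

*Then $(x_n)$ converges weakly to a point of $Z$.*

*Proof.* By (1.5), there are $s\ge1$ and $\kappa>0$ such that $\rho_k\le2-\kappa$ whenever $r_k>s$. Call the index $k$ *long* if $r_k>s$. In Steps 1 and 2 we assume that $\xi_n\equiv0$.

**Step 1.** We show that $\liminf R_s(x_n)=0$. Put

$$D_k=\rho_k(2-\rho_k)R_{r_k}(x_{k-1})^2.$$

By Lemma 2.1(2), for every $p\in Z$ the sequence $\|x_n-p\|$ is nonincreasing, and

$$\|x_n-p\|^2+\sum_{k=1}^nD_k\le\|x_0-p\|^2. \tag{4.4}$$

By Lemma 2.1(3),

$$D_k\ge\rho_k(2-\rho_k)\min\{1,r_k/s\}^2R_s(x_{k-1})^2. \tag{4.5}$$

Since $\min\{1,r_k/s\}\ge\min\{1,r_k\}/s$, the claim follows from (1.4).

**Step 2.** We show that $R_s(x_n)\to0$. Fix $\varepsilon>0$. For large $n$, let $m=m(n)$ be the largest index $m\le n$ with $R_s(x_m)\le\varepsilon$. By Step 1, $m(n)\to\infty$.

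Run the iteration from $x_m$ with the long steps omitted. That is, put $x'_m=x_m$ and, for $m<k\le n$,

$$x'_k=\begin{cases}x'_{k-1}&\text{if $k$ is long,}\\ S_{r_k,\rho_k}x'_{k-1}&\text{otherwise.}\end{cases}$$

Every retained step has $|\rho_k-1|r_k\le s$, so Theorem 4.3 gives $R_s(x'_n)\le3\varepsilon$. A retained step does not increase the distance between the two sequences, and a long step increases it by at most $\|x_k-x_{k-1}\|$. Therefore

$$\|x_n-x'_n\|\le\sum_{\substack{m<k\le n\\ k\text{ long}}}\rho_kR_{r_k}(x_{k-1}). \tag{4.6}$$

Consider a term of this sum. If $R_{r_k}(x_{k-1})>\varepsilon$, the term is at most $D_k/(\kappa\varepsilon)$. Otherwise it is at most $2\varepsilon$. In the latter case, Lemma 2.1(3) gives $R_s(x_{k-1})\le\varepsilon$, which forces $k=m+1$. Hence

$$R_s(x_n)\le5\varepsilon+\frac1{\kappa\varepsilon}\sum_{k>m(n)}D_k.$$

By (4.4), $\limsup R_s(x_n)\le5\varepsilon$. Thus $R_s(x_n)\to0$, and Lemma 2.2 proves the theorem when $\xi_n\equiv0$.

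**Step 3.** We include the errors by a standard perturbation argument. For each $m$, let $(x_n^{(m)})_{n\ge m}$ be the error-free sequence started from $x_m$ at time $m$. By Steps 1 and 2, it converges weakly to some $p_m\in Z$. Nonexpansiveness gives

$$\|x_n-x_n^{(m)}\|\le\varepsilon_m:=\sum_{k>m}\|\xi_k\|.$$

So $(x_n)$ is bounded, and each of its weak cluster points lies within $\varepsilon_m$ of $p_m$ for every $m$. Since $\varepsilon_m\to0$, there is only one weak cluster point, and it lies in the closed set $Z$. □

Theorem 4.3 also yields a rate for the last iterate.

**Theorem 4.5.** *Suppose that $Z\ne\emptyset$, and let $(x_n)$ be given by (1.3). For $s>0$, put*

$$\sigma_n=\sum_{k=1}^n\rho_k(2-\rho_k)\min\{1,r_k/s\}^2.$$

*If $|\rho_k-1|r_k\le s$ for all $k\le n$, then*

$$\|x_n-J_sx_n\|^2\le\frac{9\operatorname{dist}(x_0,Z)^2}{9+\sigma_n}. \tag{4.7}$$

*If this restriction holds for all $k$ and $\sigma_n\to\infty$, then $\|x_n-J_sx_n\|^2=o(1/\sigma_n)$.*

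*Proof.* Inequalities (4.4) and (4.5) hold for all parameters and all $s>0$. By Theorem 4.3, $R_s(x_{k-1})\ge R_s(x_n)/3$ for $1\le k\le n$. With $\sigma_0=0$, it follows that

$$(\sigma_n-\sigma_m)R_s(x_n)^2\le9\sum_{k=m+1}^nD_k\qquad(0\le m<n). \tag{4.8}$$

To get (4.7), take $m=0$ and use (4.4) together with $R_s(x_n)\le\|x_n-p\|$.

If $\sigma_n\to\infty$, then $R_s(x_n)\to0$ by (4.7). So (4.8) gives $\limsup_n\sigma_nR_s(x_n)^2\le9\sum_{k>m}D_k$ for every $m$. Now let $m\to\infty$. □

For $M=M_F$, inequality (3.1) shows that the feasible point $z_n=J_sx_n$ satisfies $F(z_n,y)\ge-s^{-1}R_s(x_n)\|y-z_n\|$ for all $y\in K$. Thus (4.7) bounds the error in (1.1).

**Corollary 4.6.** *Let $g,h,T,A,\eta$ be as in Lemma 3.1, and suppose that problem (1.1)–(1.2) has a solution. If (1.4) and (1.5) hold, then the sequence (1.3) converges weakly to a solution.*

*Proof.* Combine Lemma 3.1, Theorem 3.2 and Theorem 4.4. □

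For $\rho_n\equiv1$, condition (1.5) is automatic and (1.4) is equivalent to $\sum r_n^2=\infty$. This recovers [3, Theorem 4.3], without boundedness of $K$. Cases (a)–(c) of the introduction follow from Theorem 4.4 in the same way.

## 5 Sharpness

The necessity of (1.4) and the optimality of the order in (4.7) both follow from planar rotations, the classical test example (see, for instance, [12]).

**Proposition 5.1.** *Let $K=H=\mathbb R^2\cong\mathbb C$ and $F(x,y)=\langle i\omega x,y-x\rangle$ with $\omega>0$, so that (F1)–(F4) hold and $0$ is the only solution. Let $(x_n)$ be given by (1.3) with $\|x_0\|=1$.*

1. *If (1.4) fails and $\omega=1$, then $(x_n)$ does not converge to $0$.*
2. *If $r_k\le s$ for $k\le n$, then $R_s(x_n)^2\ge1/(4+4\sigma_n)$ for a suitable $\omega$.*

*Proof.* Here $J_r$ is multiplication by $(1+ir\omega)^{-1}$. Hence

$$\|x_n\|^2=\prod_{k=1}^n\Big(1-\rho_k(2-\rho_k)\frac{r_k^2\omega^2}{1+r_k^2\omega^2}\Big),$$

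and every factor is positive. Since $r^2/(1+r^2)\le\min\{1,r\}^2$, the product has a positive limit under the hypotheses of part 1.

For part 2, choose $\omega$ so that $\tau:=s^2\omega^2=1/(1+2\sigma_n)$. Then $\|x_n\|^2\ge1-\tau\sigma_n\ge1/2$, and

$$R_s(x_n)^2=\frac{\tau}{1+\tau}\|x_n\|^2\ge\frac1{4+4\sigma_n}.\qquad\square$$

In finite dimensions, (1.5) is not needed for the convergence of (1.3). Indeed, Step 1 in the proof of Theorem 4.4, with $s=1$, gives a norm cluster point $p\in Z$, and $\|x_n-p\|$ is nonincreasing. In infinite dimensions, (1.5) cannot be omitted. As in the counterexamples to strong convergence in [18, 19], our orbit visits infinitely many orthogonal directions while losing little norm. It also oscillates in one fixed direction.

**Theorem 5.2.** *Let $P\subset(0,\infty)\times(0,2)$ contain a sequence with $r\to\infty$ and $\rho\to2$. Let $K$ be the closed unit ball of $H=\ell^2$. Then there are a bifunction $F$ satisfying (F1)–(F4) for which $0$ solves (1.1), a point $x_0\in K$, and pairs $(r_n,\rho_n)\in P$ satisfying (1.4), such that the sequence (1.3) does not converge weakly.*

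*Proof.* Fix $(\bar r,\bar\rho)\in P$. Put $N_1=100$ and $N_{j+1}=N_j^3$. Choose $(s_j,\mu_j)\in P$ such that

$$s_1\ge\max\{1,\bar r\},\qquad s_{j+1}\ge16N_j^2s_j,\qquad2-\mu_j\le N_j^{-2}. \tag{5.1}$$

**Step 1.** We construct a model orbit. Take an orthonormal family consisting of a vector $a$ and vectors $f_{j,k}$, where $j\ge1$ and $0\le k\le N_j$. For fixed $j$, write $N=N_j$ and put

$$\alpha_k=\frac{\min\{k,N-k\}}N,\qquad\beta_k=\frac kN,\qquad\gamma_k=\sqrt{1-\alpha_k^2-\beta_k^2}.$$

The square root is real because $\alpha_k+\beta_k\le1$. Define the unit vectors

$$u_{j,k}=(-1)^k\alpha_ka+\beta_kf_{j+1,0}+\gamma_kf_{j,k}.$$

Then $u_{j,0}=f_{j,0}$ and $u_{j,N}=f_{j+1,0}$. For $k\ne l$,

$$\langle u_{j,k},u_{j,l}\rangle=\beta_k\beta_l+(-1)^{k+l}\alpha_k\alpha_l.$$

Since $0\le\alpha_k\le\beta_k$ and $|\alpha_k-\alpha_{k-1}|\le1/N$, we have

$$|\alpha_k\alpha_l-\alpha_{k-1}\alpha_{l-1}|\le\frac{\beta_k+\beta_{l-1}}N=\beta_k\beta_l-\beta_{k-1}\beta_{l-1}.$$

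It follows that

$$\langle u_{j,k},u_{j,l}\rangle\ge\langle u_{j,k-1},u_{j,l-1}\rangle\qquad(1\le k,l\le N), \tag{5.2}$$

the case $k=l$ being trivial.

Put $\theta_j=1-N_j^{-2}$, $t_{1,0}=1$, $t_{j,k}=\theta_j^kt_{j,0}$ and $t_{j+1,0}=t_{j,N_j}$. Then

$$1\ge t_{j,k}\ge1-\sum_iN_i^{-1}\ge0.98.$$

Set $X_{j,k}=t_{j,k}u_{j,k}$, so that $X_{j,N_j}=X_{j+1,0}$. For $1\le k\le N_j$, set

$$Y_{j,k}=\frac{X_{j,k-1}+X_{j,k}}2,\qquad W_{j,k}=\frac{X_{j,k-1}-X_{j,k}}2,\qquad V_{j,k}=\frac{W_{j,k}}{s_j}.$$

All these vectors lie in $K$.

**Step 2.** We show that the set $\Gamma$ consisting of $(0,0)$ and all pairs $(Y_{j,k},V_{j,k})$ is monotone. The comparison with $(0,0)$ follows from

$$\langle W_{j,k},Y_{j,k}\rangle=\tfrac14t_{j,k-1}^2(1-\theta_j^2)\ge\frac1{4N_j^2}. \tag{5.3}$$

For two pairs with the same $j$, (5.2) gives $\|X_{j,k}-X_{j,l}\|\le\theta_j\|X_{j,k-1}-X_{j,l-1}\|$. Hence

$$4\langle W_{j,k}-W_{j,l},Y_{j,k}-Y_{j,l}\rangle=\|X_{j,k-1}-X_{j,l-1}\|^2-\|X_{j,k}-X_{j,l}\|^2\ge0.$$

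Now let $i<j$. The only basis vectors that can occur in both $W_{i,k}$ and $Y_{j,l}$ are $f_{i+1,0}$ and $a$. For the first of these,

$$\langle W_{i,k},f_{i+1,0}\rangle=\frac{t_{i,k-1}}{2N_i}\Big(\frac k{N_i^2}-1\Big)\le0\le\langle Y_{j,l},f_{i+1,0}\rangle.$$

For the second, the alternating signs give

$$|\langle Y_{j,l},a\rangle|\le\tfrac12(N_j^{-1}+N_j^{-2})\le N_j^{-1}.$$

Therefore $\langle W_{i,k},Y_{j,l}\rangle\le N_j^{-1}\le1/(8N_i^2)$. By (5.3) and (5.1),

$$\langle V_{i,k}-V_{j,l},Y_{i,k}-Y_{j,l}\rangle\ge\frac1{8N_i^2s_i}-\frac2{s_j}\ge0.$$

**Step 3.** We construct $F$. Let $B$ be a maximal monotone extension of $\Gamma^{-1}$. Since $0\in\operatorname{dom}B\cap\operatorname{int}K$, Lemma 2.3 shows that $E=(B+N_K)^{-1}$ is maximal monotone, has domain $H$, and takes its values in $K$. Its graph contains $\Gamma$. Define

$$F(x,y)=\sup_{v\in Ex}\langle v,y-x\rangle\qquad(x,y\in K).$$

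Conditions (F1)–(F3) are immediate. For (F4), choose $v_t\in Ex_t$. Then $-F(x_t,x)/t\le\langle v_t,y-x\rangle$. The vectors $v_t$ are bounded, and their weak sequential cluster points as $t\downarrow0$ lie in $Ex$ by Lemma 2.3(2). So (F4) holds.

The graph of $M_F$ contains $\Gamma$. Hence $0$ solves (1.1), and the resolvents of $M_F$ satisfy

$$J_{s_j}X_{j,k-1}=Y_{j,k},\qquad S_{s_j,2}X_{j,k-1}=X_{j,k}. \tag{5.4}$$

**Step 4.** We choose the parameters and compare the iterates with the model orbit. Start from $x_0=X_{1,0}$. For $j=1,2,\dots$ in turn, use $(s_j,\mu_j)$ exactly $N_j$ times and then use $(\bar r,\bar\rho)$ once. Since $(\bar r,\bar\rho)$ occurs infinitely often, (1.4) holds.

By (5.4) and (5.1),

$$\|S_{s_j,\mu_j}X_{j,k-1}-X_{j,k}\|=(2-\mu_j)\|W_{j,k}\|\le N_j^{-2}.$$

For the extra step, write $X=X_{j,N_j}$ and $X'=X_{j,N_j-1}$. Since $\|u_{j,N_j}-u_{j,N_j-1}\|^2=2/N_j$, we have

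$$\|X-X'\|\le\sqrt{2/N_j}+N_j^{-2}\le1.5N_j^{-1/2}.$$

Using $\bar r\le s_j$, Lemma 2.1 and (5.4), we get

$$\|S_{\bar r,\bar\rho}X-X\|\le2R_{s_j}(X)=\|S_{s_j,2}X-S_{s_j,2}X'\|\le1.5N_j^{-1/2}.$$

Let the model orbit stay at $X$ during the extra step. All the steps are nonexpansive, so each iterate differs from the corresponding model point by at most

$$\sum_j\big(N_j^{-1}+1.5N_j^{-1/2}\big)<0.2.$$

However, $\langle X_{j,0},a\rangle=0$ and $|\langle X_{j,N_j/2},a\rangle|\ge0.49$ for every $j$. Thus $|\langle x_n,a\rangle|$ is below $0.2$ infinitely often and above $0.29$ infinitely often. Hence $(x_n)$ does not converge weakly. □

**Corollary 5.3.** *For $P\subset(0,\infty)\times(0,2)$, the following are equivalent.*

1. *For every sequence in $P$ satisfying (1.4), every solvable problem (1.1) satisfying (F1)–(F4) in a real Hilbert space, and every $x_0$, the sequence (1.3) converges weakly to a solution.*
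2. *$P$ contains no sequence with $r\to\infty$ and $\rho\to2$.*

*Proof.* Combine Theorems 3.2, 4.4 and 5.2. □

Corollary 5.3 classifies sets of parameters. It does not decide which individual sequences violating (1.5) still give convergence, and we leave that question open. We also do not claim that the constants $3$ and $9$ are optimal.
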